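\documentclass[a4paper,12pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{a4wide}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=magenta]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}

\title[A short proof of indirect stabilization]{A short proof of indirect stabilization for semilinear coupled wave systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of a theorem of Ayechi, Khenissi and Laurent on two wave equations in a smooth bounded domain of $\R^3$, coupled by velocities, of which only one is damped. The nonlinearities are analytic, defocusing and subcritical. The coupling is nonnegative, supported in the damping region, and bounded below on a set with the geometric control condition. The energy then decays exponentially, uniformly for bounded data. The main observation is that the time translates of a solution bounded on $\R$ solve a holomorphic ordinary differential equation in a Banach algebra. This replaces the Galerkin construction of earlier proofs, and only elliptic unique continuation is needed afterwards.
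\end{abstract}

\maketitle

\section{Introduction}

Let $\Omega\subset\R^3$ be a bounded connected open set with smooth boundary $\Gamma$. We consider the system
\begin{equation}\label{system}
\begin{cases}
\partial_{tt}u-\Delta u+a(x)\partial_tu+b(x)\partial_tv+f_1(u)=0 & \text{in }\Omega,\\
\partial_{tt}v-\Delta v-b(x)\partial_tu+f_2(v)=0 & \text{in }\Omega,\\
u=v=0 & \text{on }\Gamma,
\end{cases}
\end{equation}
where $a,b\in L^\infty(\Omega)$ are nonnegative. The functions $f_1,f_2\in C^1(\R,\R)$ satisfy, for some $C_f>0$ and $1\le p<5$,
\begin{equation}\label{hypf}
f_i(0)=0,\qquad sf_i(s)\ge0,\qquad |f_i'(s)|\le C_f(1+|s|)^{p-1}.
\end{equation}
In particular $|f_i(s)|\le C_f|s|(1+|s|)^{p-1}$. Increasing $p$ if necessary, we take $3\le p<5$.

We write $w=(u,v)$ and $W=(w,\partial_tw)$. The state $W$ belongs to the space $\cH=H^1_0(\Omega)^2\times L^2(\Omega)^2$, normed by $\|W\|_\cH^2=\int_\Omega(|\nabla w|^2+|\partial_tw|^2)$. Its energy is
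\[
E=\frac12\|W\|_\cH^2+\int_\Omega G(w)\,dx,\qquad G(w)=\int_0^uf_1(s)\,ds+\int_0^vf_2(s)\,ds.
\]
Since $0\le G(w)\le C(|w|^2+|w|^{p+1})$ and $H^1\subset L^6$, for each $E_0$ there is $C_0$ such that
\begin{equation}\label{equiv}
\tfrac12\|W\|_\cH^2\le E\le C_0\|W\|_\cH^2\qquad\text{whenever }E\le E_0.
\end{equation}
Solutions are understood in the sense of Duhamel's formula (Section~\ref{s:exis}). They satisfy
\begin{equation}\label{dissip}
E(t)=E(0)-\int_0^t\!\!\int_\Omega a\,|\partial_tu|^2.
\end{equation}

The geometric hypothesis is that there are open sets $\omega_a,\omega_b$ and constants $a_0,b_0>0$ such that
\begin{itemize}
\item[(G1)] $\operatorname{supp}b\subset\omega_a$, and $a\ge a_0$ on $\omega_a$;
\item[(G2)] $b\ge b_0$ on $\omega_b$;
\item[(G3)] $\omega_b$ satisfies the geometric control condition of \cite{BLR}: for some $L>0$, it meets every generalized geodesic of length $L$.
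\end{itemize}
Our purpose is to give a simpler proof of the main result of \cite{AKL}.

\begin{theorem}[Ayechi--Khenissi--Laurent]\label{main}
Assume {\rm(G1)--(G3)}, and let $f_1,f_2$ be real analytic and satisfy \eqref{hypf}. For every $E_0\ge0$ there are $C,\beta>0$ such that every solution of \eqref{system} on $[0,\infty)$ with $E(0)\le E_0$ satisfies
\[
E(t)\le Ce^{-\beta t}E(0)\le Ce^{-\beta t}E_0,\qquad t\ge0.
\]
\end{theorem}

The proof in \cite{AKL} is the only one we know of. Besides Strichartz estimates, it imports three results: the decay of the linear coupled system, due to Ayechi and Khenissi \cite{AK}; the gain of fractional Sobolev regularity for the nonlinear term, due to Dehman, Lebeau and Zuazua \cite{DLZ}; and the nonlinear unique continuation theorem of Joly and Laurent \cite{JL}. Most of the difficulty lies in the last one. It combines a regularity bootstrap, the Galerkin method of Hale and Raugel \cite{HR} for analyticity in time, and the uniqueness theorem of Tataru, Robbiano--Zuily and H\"ormander for partially analytic coefficients \cite{T,RZ,H}. Laurent and Loyola \cite{LL1,LL2} have since obtained unique continuation in finite time, again from a Galerkin decomposition and the same uniqueness theorem. For the linear equation with a smooth time-dependent potential, the planar examples of Filippas, Laurent and L\'eautaud \cite{FLL} show that geometric control does not imply unique continuation.

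None of these results is used here. Apart from textbook facts, we quote three linear scalar theorems: one Strichartz estimate (Theorem~\ref{strich}), the Bardos--Lebeau--Rauch theorem (Theorem~\ref{blr}), and unique continuation for the Laplacian with a bounded potential (Theorem~\ref{ell}). The argument has four steps.
\begin{enumerate}
\item One multiplier identity transfers the scalar decay to the linear system. A solution of \eqref{system} bounded on $\R$ therefore satisfies $w=-\cR f(w)$, where $\cR$ is a convolution in time that gains one derivative.
\item We read the identity $\partial_tw=-\cR\partial_tf(w)$ as an ordinary differential equation for the translates $s\mapsto w(\cdot+s)$. Its vector field is holomorphic near $w$ in a Banach algebra of functions on $\R\times\Omega$. So $w$ is analytic in time, with no splitting of frequencies.
\item In imaginary time the undamped equation is elliptic. Hence a bounded solution that does not dissipate energy is zero.
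\item One compactness argument treats small and large data together.
\end{enumerate}

Several of these ideas have earlier sources. The overall scheme of compactness and uniqueness is that of \cite{DLZ,JL,AKL}. Crossed multipliers are standard for velocity couplings, see \cite{AWY}. Estimating the difference of two translates, as in Lemma~\ref{reg}, is a device from the work of Chueshov and Lasiecka on attractors \cite{CL}. Step (2) is in the spirit of Nussbaum's proof of analyticity for delay equations \cite{N}; in \cite{HR,LL1} an ordinary differential equation also appears, for the low frequencies, once the high frequencies have been reconstructed. Reducing uniqueness for waves to an elliptic problem is classical for time-independent coefficients, see \cite{R}. The substitution $t=t_0+i\sigma$ is used in \cite[Section 3.2]{LL2} to obtain analyticity in space. What we add is that step (2) applies to the whole solution at once, and that this substitution then also gives uniqueness. Unlike \cite{LL1}, we obtain no information on the observation time.

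Section~\ref{s:exis} deals with the Cauchy problem, and Section~\ref{s:stab} with stabilization. Below, $L^r$ and $H^k$ are spaces of scalar functions or of pairs on $\Omega$, $\|\cdot\|$ is the norm of $L^2$, and $L^q_IY=L^q(I;Y)$, with $I$ omitted when $I=\R$. We set $f(w)=(f_1(u),f_2(v))$. Products of pairs, and $f'$ and $f''$, are also taken componentwise. The constant $C$ may change between occurrences.

\section{Global existence and uniqueness}\label{s:exis}

System \eqref{system} is the case $g=-f(w)$ of
\begin{equation}\label{lin}
\partial_{tt}w-\Delta w+B\partial_tw=g,\qquad w|_\Gamma=0,\qquad B=\begin{pmatrix}a&b\\-b&0\end{pmatrix}.
\end{equation}
The matrix $B$ is bounded and $B\xi\cdot\xi=a\xi_1^2\ge0$. So for $g=0$ this equation defines a contraction semigroup $\cS(t)$ on $\cH$. A \emph{solution} of \eqref{system} on an interval is a function $w$ such that, on each compact subinterval $[t_0,t]$, the state $W$ is continuous in $\cH$, $f(w)$ is integrable with values in $L^2$, and
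\[
W(t)=\cS(t-t_0)W(t_0)-\int_{t_0}^t\cS(t-s)\bigl(0,f(w(s))\bigr)\,ds.
\]
The solutions considered in \cite{AKL} have these properties.

\begin{theorem}[Cauchy problem]\label{cauchy}
Assume \eqref{hypf}. Each initial state in $\cH$ gives a unique solution of \eqref{system} on $[0,\infty)$, and \eqref{dissip} holds. If $w$ is a solution on a compact interval $I$ of length one and $\sup_I\|W\|_\cH\le R$, then
\begin{equation}\label{unif}
\|w\|_{L^4_IL^{12}}+\|f(w)\|_{L^1_IL^2}\le C_R.
\end{equation}
The constant $C_R$ is independent of $I$ and depends on $f$ only through $C_f$ and $p$.
\end{theorem}

This is standard, and we include the proof for completeness. It rests on the following estimate of Blair, Smith and Sogge \cite[Corollary 1.2]{BSS}.

\begin{theorem}[Strichartz estimate]\label{strich}
Let $I=[0,\delta]$ with $\delta\le1$, and let $g\in L^1_IL^2$. Every finite energy solution of $\partial_{tt}z-\Delta z=g$, $z|_\Gamma=0$, satisfies
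\[
\|z\|_{L^4_IL^{12}}\le C\bigl(\|\nabla z(0)\|+\|\partial_tz(0)\|+\|g\|_{L^1_IL^2}\bigr),
\]
where $C$ depends only on $\Omega$.
\end{theorem}

One nonlinear estimate will serve for existence, regularity and compactness.

\begin{lemma}\label{holder}
Assume \eqref{hypf} and set $\theta=(5-p)/4>0$. If $|I|\le1$ and $y,z\in L^\infty_IH^1_0\cap L^4_IL^{12}$, then
\begin{multline*}
\|f(y)-f(z)\|_{L^1_IL^2}\\
\le C|I|^\theta\bigl(1+\|y\|_{L^4_IL^{12}}+\|z\|_{L^4_IL^{12}}\bigr)^{p-1}\,
\|y-z\|_{L^\infty_IL^2}^{\theta}\,\|y-z\|_{L^\infty_IH^1_0}^{1-\theta}.
\end{multline*}
\end{lemma}

\begin{proof}
We have $|f(y)-f(z)|\le C(1+|y|+|z|)^{p-1}|y-z|^\theta|y-z|^{1-\theta}$. Apply H\"older's inequality in $x$ with $\frac{p-1}{12}+\frac\theta2+\frac{1-\theta}6=\frac12$, the embedding $H^1_0\subset L^6$, and H\"older's inequality in $t$ with $\frac{p-1}4+\theta=1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{cauchy}]
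Let $J=[0,\delta]$ with $\delta\le1$. By the contraction property of $\cS$, and Theorem~\ref{strich} with $B\partial_tw$ moved to the source, solutions of \eqref{lin} satisfy
\begin{equation}\label{linest}
\sup_J\|W\|_\cH+\|w\|_{L^4_JL^{12}}\le C\bigl(\|W(0)\|_\cH+\|g\|_{L^1_JL^2}\bigr).
\end{equation}
On the ball of radius $r$ for the norm on the left, Lemma~\ref{holder} bounds the Lipschitz constant of the Duhamel map by $C\delta^\theta(1+2r)^{p-1}$. This gives a solution on an interval whose length depends only on a bound for $\|W(0)\|_\cH$. It also gives uniqueness, because by \eqref{linest} every solution lies in some such ball.

The energy identity for \eqref{lin} reads $\frac{d}{dt}\frac12\|W\|_\cH^2=\int_\Omega(g\cdot\partial_tw-a|\partial_tu|^2)$. Since $\partial_tG(w)=f(w)\cdot\partial_tw$ is integrable on $J\times\Omega$, we obtain \eqref{dissip}. Thus $\|W\|_\cH^2\le2E(0)$, and the solution is global.

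For \eqref{unif}, we may take $I=[0,1]$ and $R>0$. The function $m(\delta)=\|w\|_{L^4_{[0,\delta]}L^{12}}$ is continuous and $m(0)=0$. By \eqref{linest} and Lemma~\ref{holder} with $z=0$,
\[
m(\delta)\le C_1R\bigl(1+\delta^\theta(1+m(\delta))^{p-1}\bigr).
\]
So $m$ cannot reach $2C_1R$ as long as $\delta^\theta(1+2C_1R)^{p-1}<1$. Covering $I$ by intervals of such a length bounds the first term of \eqref{unif}, and Lemma~\ref{holder} then bounds the second.
\end{proof}

\section{Stabilization}\label{s:stab}

The hypotheses of Theorem~\ref{main} are in force throughout this section. We deduce that theorem from an observability inequality.

\begin{theorem}\label{obs}
For every $E_0>0$ there are $T>0$ and $K>1$ such that all solutions of \eqref{system} on $[0,\infty)$ with $E(0)\le E_0$ satisfy
\[
E(0)\le K\int_0^T\!\!\int_\Omega a\,|\partial_tu|^2.
\]
\end{theorem}

\subsection{Exponential decay of the linear system}

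Condition (G3) enters through the theorem of Bardos, Lebeau and Rauch \cite{BLR88,BLR}. The version with a bounded measurable coefficient is recorded in \cite[Proposition 2.3]{JL}.

\begin{theorem}\label{blr}
Let $\gamma\in L^\infty(\Omega)$ be nonnegative, and bounded below by a positive constant on an open set satisfying the geometric control condition. Then the semigroup on $H^1_0\times L^2$ of the scalar equation $\partial_{tt}z-\Delta z+\gamma\partial_tz=0$, $z|_\Gamma=0$, has norm at most $Ce^{-\mu t}$ for some $C,\mu>0$.
\end{theorem}

\begin{proposition}\label{decay}
There are $C,\lambda>0$ such that $\|\cS(t)\|_{\mathcal L(\cH)}\le Ce^{-\lambda t}$ for $t\ge0$.
\end{proposition}

\begin{proof}
Let $W(t)=\cS(t)W(0)$ with $\|W(0)\|_\cH=1$. By density we may take $W(0)$ in the domain of the generator. For $T>0$ put $A=(\int_0^T\|W\|_\cH^2\,dt)^{1/2}$. The constants below do not depend on $T$. The energy identity gives $\int_0^T\!\int_\Omega a|\partial_tu|^2\le\frac12$, and (G1) gives $b\le Ca$.

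Multiply the first equation by $\partial_tv$, the second by $\partial_tu$, and add:
\[
\frac d{dt}\int_\Omega(\partial_tu\,\partial_tv+\nabla u\cdot\nabla v)
=\int_\Omega\bigl(b|\partial_tu|^2-b|\partial_tv|^2-a\,\partial_tu\,\partial_tv\bigr).
\]
The integral on the left has modulus at most $\frac12$. Integrating in time and applying the Cauchy--Schwarz inequality to the last term, we find
\[
\int_0^T\!\!\int_\Omega b\,|\partial_tv|^2\le C+CA.
\]
Now write the system as two scalar equations with damping $b$:
\[
\partial_{tt}w-\Delta w+b\,\partial_tw=g,\qquad g=\bigl((b-a)\partial_tu-b\partial_tv,\ b\partial_tu+b\partial_tv\bigr).
\]
Here $|g|^2\le C(a|\partial_tu|^2+b|\partial_tv|^2)$. Theorem~\ref{blr} with $\gamma=b$ gives
\[
\|W(t)\|_\cH\le Ce^{-\mu t}+C\int_0^te^{-\mu(t-s)}\|g(s)\|\,ds.
\]
By Young's convolution inequality, $A^2\le C+C\int_0^T\|g\|^2\le C+CA$. Hence $T\|W(T)\|_\cH^2\le A^2\le C$. So $\|\cS(T)\|_{\mathcal L(\cH)}<1$ for large $T$, and the semigroup property finishes the proof.
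\end{proof}

Let $g:\R\to L^2$ satisfy $[g]:=\sup_{t}\int_t^{t+1}\|g(s)\|\,ds<\infty$. By Proposition~\ref{decay}, equation \eqref{lin} has exactly one solution on $\R$ whose state is bounded in $\cH$. We denote it by $\cR g$. It is obtained by letting $t_0\to-\infty$ in Duhamel's formula:
\begin{equation}\label{R}
(\cR g,\partial_t\cR g)(t)=\int_0^\infty\cS(s)\bigl(0,g(t-s)\bigr)\,ds,
\qquad\|(\cR g,\partial_t\cR g)\|_{L^\infty\cH}\le C[g].
\end{equation}
We extend $\cR$ linearly to complex valued functions. Being a convolution, it commutes with the translations $\tau_sg=g(\cdot+s)$, and $\partial_t\cR g=\cR\partial_tg$ when $g,\partial_tg\in L^\infty L^2$.

\subsection{Analyticity in time and unique continuation}

By a \emph{bounded solution} we mean a solution of \eqref{system} on all of $\R$ with $W\in L^\infty\cH$. For such a solution \eqref{unif} gives $[f(w)]<\infty$, and so
\begin{equation}\label{fix}
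w=-\cR f(w).
\end{equation}
We work in the complex Banach space
\[
X=\bigl\{y:\R\times\Omega\to\mathbb C^2\ :\ \partial_{t,x}^\nu y\in L^\infty L^2\text{ for }|\nu|\le2\bigr\},
\qquad\|y\|_X=\sum_{|\nu|\le2}\|\partial_{t,x}^\nu y\|_{L^\infty L^2}.
\]
No boundary condition is imposed. Since $H^2\subset L^\infty$ and $H^1\subset L^4$, the norm of $X$ controls $y$ in $L^\infty(\R\times\Omega)$ and $\nabla_{t,x}y$ in $L^\infty L^4$. By the Leibniz rule, $X$ is therefore an algebra: $\|yz\|_X\le C\|y\|_X\|z\|_X$.

\begin{lemma}\label{reg}
Every bounded solution belongs to $X$.
\end{lemma}

\begin{proof}
Let $M_h=\|\tau_hW-W\|_{L^\infty\cH}$, which is finite. We have
\[
\tau_hw-w=-\cR\bigl(f(\tau_hw)-f(w)\bigr),\qquad
\|\tau_hw-w\|_{L^\infty L^2}\le|h|\,\|\partial_tw\|_{L^\infty L^2}.
\]
Thus \eqref{R}, Lemma~\ref{holder} and \eqref{unif} give $M_h\le C|h|^\theta M_h^{1-\theta}$, that is, $M_h\le C|h|$. Hence $\partial_tw\in L^\infty H^1_0$ and $\partial_{tt}w\in L^\infty L^2$.

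For almost every $t$, the function $\Delta w=\partial_{tt}w+B\partial_tw+f(w)$ is in $L^2$, so $w(t)\in H^2$. Elliptic regularity and Agmon's inequality $\|w\|_{L^\infty}^2\le C\|w\|_{H^1}\|w\|_{H^2}$ give, at these times,
\[
\|w\|_{H^2}\le C+C\|f(w)\|\le C+C\|w\|_{L^6}^3\|w\|_{L^\infty}^{p-3}\le C+C\|w\|_{H^2}^{(p-3)/2},
\]
with $C$ independent of $t$. As $(p-3)/2<1$, we get $w\in L^\infty H^2$.
\end{proof}

\begin{proposition}[Analyticity in time]\label{analytic}
Every bounded solution $w$ is a real analytic map from $\R$ to $H^2$.
\end{proposition}

\begin{proof}
\emph{The operator $\cR\partial_t$ is bounded on $X$.} Let $g\in X$ and $z=\cR\partial_tg$, so that $\partial_tz=\cR\partial_{tt}g$. By \eqref{R}, $\|g\|_X$ controls $z$ and $\partial_tz$ in $L^\infty H^1_0$, and $\partial_{tt}z$ in $L^\infty L^2$. It then controls $\Delta z=\partial_{tt}z+B\partial_tz-\partial_tg$ in $L^\infty L^2$, and hence $z$ in $L^\infty H^2$.

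\smallskip
\emph{The map $y\mapsto f(y)$ is holomorphic near $w$ in $X$.} By Lemma~\ref{reg}, $u$ and $v$ take their values in a compact real interval. The $f_i$ extend holomorphically to a complex neighbourhood of this interval. Let $\cO\subset X$ be an open ball centred at $w$, so small that the components of its elements take values in a fixed compact subset of that neighbourhood. For $\psi\in\{f,f',f''\}$, the chain rule
\[
\partial_j\psi(y)=\psi'(y)\partial_jy,\qquad
\partial_j\partial_k\psi(y)=\psi'(y)\,\partial_j\partial_ky+\psi''(y)\,\partial_jy\,\partial_ky
\]
shows that $\psi(y)$ is bounded in $X$ for $y\in\cO$. Therefore, if $y$ and $y+h$ are in $\cO$,
\[
\|f(y+h)-f(y)-f'(y)h\|_X=\Bigl\|h^2\int_0^1(1-\sigma)f''(y+\sigma h)\,d\sigma\Bigr\|_X\le C\|h\|_X^2.
\]
So $f:\cO\to X$ is holomorphic with bounded differential. It follows that
\[
\cN:\cO\to X,\qquad\cN(y)=-\cR\partial_tf(y),
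\]
is holomorphic, bounded and Lipschitz.

\smallskip
\emph{The translates of $w$ form an integral curve of $\cN$.} Differentiating \eqref{fix} gives $\partial_tw=\cN(w)\in X$. Hence $\|\tau_sw-\tau_{s'}w\|_X\le|s-s'|\,\|\partial_tw\|_X$, and $\tau_sw\in\cO$ for small real $s$. By translation invariance $\tau_s\partial_tw=\cN(\tau_sw)$, so
\begin{equation}\label{ode}
\tau_sw=w+\int_0^s\cN(\tau_\sigma w)\,d\sigma.
\end{equation}
The integrand is continuous in $X$, so this is an identity in $X$.

For small $\rho>0$, the Picard map $\Phi\mapsto w+\int_0^\zeta\cN(\Phi(\eta))\,d\eta$ is a contraction on the set of holomorphic maps from the disc $\{|\zeta|<\rho\}$ to a fixed closed ball in $\cO$ centred at $w$. Let $\Phi$ be its fixed point. By \eqref{ode} and uniqueness for Lipschitz differential equations, $\Phi(s)=\tau_sw$ for small real $s$.

Finally, fix $t_0\in\R$. An element $y$ of $X$ is continuous in time with values in $L^2$ and essentially bounded with values in $H^2$. By weak compactness, $\|y(t_0)\|_{H^2}\le C\|y\|_X$. Thus $\zeta\mapsto\Phi(\zeta)(t_0)$ is holomorphic with values in $H^2$, and it extends $s\mapsto w(t_0+s)$ near $s=0$.
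\end{proof}

Since the solution itself is analytic in time, the classical theorem of Carleman and Aronszajn is enough for unique continuation. See \cite{A} or \cite[Theorem XIII.63]{RS}.

\begin{theorem}\label{ell}
Let $D\subset\R^d$ be open and connected. Let $Z\in H^2_{\rm loc}(D;\mathbb C)$ satisfy $|\Delta Z|\le C|Z|$ almost everywhere. If $Z$ vanishes on a nonempty open subset of $D$, then $Z=0$.
\end{theorem}

\begin{proposition}[Unique continuation]\label{ucp}
If $w=(u,v)$ is a bounded solution and $a\,\partial_tu=0$ on $\R\times\Omega$, then $w=0$.
\end{proposition}

\begin{proof}
On $\omega_a$ the function $u$ does not depend on $t$. By the first equation, neither does $b\,\partial_tv=\Delta u-f_1(u)$. Outside $\omega_a$ we have $b=0$. So $t\mapsto bv(t)\in L^2$ is affine, and it is constant because it is bounded. Thus $b\,\partial_tv=0$, and $b\,\partial_tu=0$ by (G1). We have obtained
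\begin{equation}\label{free}
\partial_{tt}w-\Delta w+f(w)=0\ \text{ on }\R\times\Omega,\qquad\partial_tw=0\ \text{ on }\R\times\omega_b.
\end{equation}

Fix $t_0\in\R$. By Proposition~\ref{analytic}, $s\mapsto u(t_0+s)$ has a holomorphic extension $\phi$ to a disc $\{|\zeta|<\rho\}$, with values in $H^2\subset L^\infty$. If $\rho$ is small, then $f_1(\phi)$ and $f_1'(\phi)$ are well defined, holomorphic and bounded with values in $L^\infty$. By the identity theorem, \eqref{free} extends to the disc:
\[
\phi''-\Delta\phi+f_1(\phi)=0,\qquad\phi'|_{\omega_b}=0.
\]
Differentiate the first identity in $\zeta$, and set $Z(\sigma,x)=\phi'(i\sigma)(x)$ on $D=(-\rho,\rho)\times\Omega$. This function is smooth in $\sigma$ with values in $H^2$, and
\[
(\partial_{\sigma\sigma}+\Delta)Z=f_1'(\phi(i\sigma))\,Z\ \text{ in }D,\qquad Z=0\ \text{ on }(-\rho,\rho)\times\omega_b.
\]
Theorem~\ref{ell} with $d=4$ gives $Z=0$. In particular $\partial_tu(t_0)=0$. The same argument applies to $v$, and $t_0$ is arbitrary, so $w$ is stationary. Multiplying \eqref{free} by $w$ gives $\int_\Omega(|\nabla w|^2+w\cdot f(w))=0$, and $w=0$ by \eqref{hypf}.
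\end{proof}

\subsection{Exponential decay of the semilinear system}

\begin{proof}[Proof of Theorem~\ref{obs}]
Suppose that the statement fails for $T=2n$ and $K=n$, for every integer $n\ge2$. Then there are solutions $w_n=(u_n,v_n)$, with initial energies $\alpha_n^2\in(0,E_0]$, such that
\begin{equation}\label{contra}
\int_0^{2n}\!\!\int_\Omega a\,|\partial_tu_n|^2<\frac{\alpha_n^2}{n}.
\end{equation}
Along a subsequence, $\alpha_n\to\alpha\in[0,\sqrt{E_0}]$. Define
\[
f^\kappa(s)=\kappa^{-1}f(\kappa s)\quad(0<\kappa\le\sqrt{E_0}),\qquad f^0(s)=f'(0)s.
\]
These nonlinearities are real analytic, and $f^\kappa(s)$ is continuous in $\kappa$. They all satisfy \eqref{hypf} with the same $p$ and a common constant.

The function $y_n(t)=w_n(t+n)/\alpha_n$ solves \eqref{system} on $[-n,\infty)$ with nonlinearity $f^{\alpha_n}$. By \eqref{equiv}, \eqref{dissip} and \eqref{contra}, its state $Y_n=(y_n,\partial_ty_n)$ satisfies
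\begin{equation}\label{bounds}
\sup_{t\ge-n}\|Y_n(t)\|_\cH^2\le2,\qquad\|Y_n(0)\|_\cH^2\ge\frac{1-1/n}{C_0}\ge\frac1{2C_0}.
\end{equation}
Let $g_n=f^{\alpha_n}(y_n)$, extended by zero to $t<-n$. By \eqref{unif}, we have $[g_n]\le C$, and $\|y_n\|_{L^4_IL^{12}}\le C$ for all unit intervals $I\subset[-n,\infty)$.

By \eqref{bounds} and the theorems of Rellich and Ascoli, a subsequence of $y_n$ converges to some $y$ in $C(I;L^2)$ for every compact interval $I$. The limit inherits the bounds in $L^\infty H^1_0$ and $L^4_IL^{12}$. Put $g=f^\alpha(y)$, so that $[g]<\infty$ by Lemma~\ref{holder}. On each unit interval $I$,
\[
g_n-g=\bigl(f^{\alpha_n}(y_n)-f^{\alpha_n}(y)\bigr)+\bigl(f^{\alpha_n}(y)-f^\alpha(y)\bigr)\longrightarrow0\quad\text{in }L^1_IL^2.
\]
For the first difference this follows from Lemma~\ref{holder}. For the second it follows by dominated convergence, since $1+|y|^p\in L^1_IL^2$ by the H\"older inequalities in the proof of that lemma.

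For $t\ge-n$, Duhamel's formula reads
\[
Y_n(t)=\cS(t+n)Y_n(-n)-\int_0^\infty\cS(s)\bigl(0,g_n(t-s)\bigr)\,ds.
\]
Fix $t$. By Proposition~\ref{decay}, the first term tends to zero, and the part $s\ge\ell$ of the integral is $O(e^{-\lambda\ell})$ uniformly in $n$. We can therefore pass to the limit in the norm of $\cH$. We obtain $y=-\cR f^\alpha(y)$, and $Y_n(t)\to(y,\partial_ty)(t)$ in $\cH$ for every $t\in\R$.

Thus $y$ is a bounded solution of \eqref{system} with nonlinearity $f^\alpha$, and $y\ne0$ by \eqref{bounds}. By \eqref{contra} and Fatou's lemma, the first component of $a\,\partial_ty$ vanishes on $\R\times\Omega$. This contradicts Proposition~\ref{ucp}, applied with $f^\alpha$ in place of $f$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
We may assume $E_0>0$. Theorem~\ref{obs} and \eqref{dissip} give $E(T)\le qE(0)$ with $q=1-1/K\in(0,1)$. The energy is nonincreasing, so it stays below $E_0$ and we can iterate: $E(kT)\le q^kE(0)$ for all $k\in\mathbb N$. Hence $E(t)\le q^{-1}e^{-\beta t}E(0)$ for all $t\ge0$, with $\beta=T^{-1}\log(1/q)$.
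\end{proof}

\end{document}
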